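# Universal Strategies and Least Favourable Priors in Convex Games with Finitely Many Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when a single prediction strategy can achieve an asymptotic goal, such as regret $o(n)$ against every expert in an uncountable pool. The outcome space is finite and the loss may be unbounded. The environments form an analytic set, and the goal is a Borel condition that survives any decrease of the cumulative loss and any increase by $o(n)$. We prove that in a convex game either one deterministic strategy succeeds in every environment, or there is a prior under which every strategy fails in almost every environment. This alternative characterises convex games. With $o(n)$ replaced by arbitrarily slowly growing terms, it characterises mixable games. For bounded convex games it holds with $O(\sqrt{n\ln\ln n})$, an order that is optimal for the absolute loss. We deduce an exact formula for the best asymptotic regret against a Borel pool of experts, and a necessary and sufficient condition for an analytic class of sources to have a weakly universal code.

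## 1 Introduction

We study on-line prediction of outcomes $\omega_1,\omega_2,\ldots$ from a finite set $\Omega$. A game specifies the available predictions and their losses, and a learner is judged by its cumulative loss $L_n$ after $n$ trials.

Kalnishkan and Vyugin [1] proved that a deterministic learner can match the best of finitely many experts up to $o(n)$ exactly when the game is convex. Their Weak Aggregating Algorithm also handles countable pools. Many pools of interest are uncountable, and for them one still wants

$$\limsup_{n\to\infty}\frac{L_n-L_n^{\mathfrak E}}{n}\le 0\qquad\text{for every expert }\mathfrak E\text{ and every data sequence.}\tag{1}$$

Which pools allow (1)? Similar questions arise when we ask which classes of sources have a universal code, or how small the loss per trial can be made on a given set of sequences.

At a fixed horizon, such questions are answered by the minimax theorem: the worst case is as hard as the hardest prior [3,4,5]. This does not decide (1), because the convergence in (1) need not be uniform. Even a countable pool can have linear minimax regret at every horizon. The usual minimax theorems do not apply to (1) directly either, since its left-hand side is not semicontinuous and the pool need not be compact.

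Our main result, Theorem 6, is a minimax theorem for such asymptotic goals. It applies to analytic families of environments, deterministic or stochastic, and to Borel goals that are monotone in the loss and insensitive to terms of order $o(n)$. In a convex game, either one strategy achieves the goal everywhere or one prior defeats all strategies. No non-convex game has this property. The theorem also gives finer versions for bounded and for mixable games.

For a Borel pool in a convex game, it follows that (1) is achievable if and only if no randomly chosen expert beats the cumulative generalised entropy of the data by a linear amount (Corollary 14). For an analytic class of sources, it follows that a universal code exists if and only if every Bayes mixture works almost surely under its own prior (Corollary 15).

Several earlier results are close to ours.

* For the logarithmic loss, Ryabko [6] showed that a predictable class of sources is predicted by some discrete mixture of its members. He also showed that mixtures of a pool's members can fail to achieve vanishing regret when another strategy achieves it, and he gave sufficient conditions for vanishing regret.
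* For binary classification, non-uniform notions of on-line learnability are characterised in [7,8,9].
* Shmaya [10] used Martin's theorem [11] to show that a Borel test passed by true forecasts can be passed, with high probability, by a randomised forecaster on every sequence. Our strategies are deterministic. Our goals may also involve a hidden parameter, such as the expert in (1) or the true source, and quantifying over it leads outside the Borel sets.
* For the logarithmic loss, the best loss per trial on a set of sequences is its Hausdorff or packing dimension [12,13]. This special case of our alternative is the classical Frostman-type lemma for analytic sets [14,15].

To our knowledge, the alternative was not known for general games, for pools of experts, or for families of sources.

The proof borrows two ideas. Bounding a witness one coordinate at a time comes from Davies [14] and from Choquet's capacitability theorem (see [16]). The concluding fixed-point step resembles Levin's construction of a neutral measure [17]. They are connected by Lemma 9, which uses the Weak Aggregating Algorithm to compete with infinitely many members of any sequence of strategies with *one common* additive term.

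## 2 Preliminaries

### 2.1 Games

We keep the assumptions of [1]. A *game* is a triple $(\Omega,\Gamma,\lambda)$, where $\Omega$ is finite, $\Gamma$ is compact, and $\lambda:\Omega\times\Gamma\to[0,+\infty]$ is continuous. Every prediction is a limit of predictions whose losses are all finite.

The set of *superpredictions* is the compact set
$$S=\{s\in[0,+\infty]^\Omega:\ s\ge\lambda(\cdot,\gamma)\text{ for some }\gamma\in\Gamma\}.$$
Operations and inequalities on vectors are understood coordinatewise. The game is *convex* if $S\cap\mathbb R^\Omega$ is convex. It is *mixable* if $\{e^{-\eta s}:s\in S\}$ is convex for some $\eta>0$. It is *bounded* if $\lambda$ is bounded.

We use two known facts.

**Lemma 1 ([1, Lemma 15])** *For every $\varepsilon>0$ there is $\Lambda_\varepsilon<\infty$ such that every $s\in S$ has some $s^*\in S$ with $s^*\le s+\varepsilon$ and $s^*\le\Lambda_\varepsilon$.*

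**Proposition 2 ([2]; [1, Proposition 3 and Lemma 16])** *Mixable games are convex. If some strategy keeps its regret against two arbitrary experts below a constant at all times, then the game is mixable.*

### 2.2 Strategies

We let the learner output superpredictions. This changes nothing, because each superprediction can be replaced by a prediction with no greater loss, and all our goals favour smaller loss.

A *plan* is a sequence $T=(T_t)_{t\ge1}$ of maps $T_t:\Omega^{t-1}\to S$. Writing $\omega^t=\omega_1\ldots\omega_t$, its loss on $\omega\in\Omega^\infty$ is
$$L^T_n(\omega)=\sum_{t=1}^nT_t(\omega^{t-1})(\omega_t).$$
Plans form a compact metrisable space $\mathcal T$ in the product topology.

Before trial $t$ the learner sees a *signal* $x_t$ from a nonempty Polish space $X$. A signal may be a feature vector or the advice of some experts. A one-point $X$ means that there are no signals. A *strategy* is any map $\mathfrak S:X^\infty\to\mathcal T$ such that $\mathfrak S(x)_t$ depends only on $x^t=x_1\ldots x_t$. We write $L_n^{\mathfrak S}$ for $L_n^{\mathfrak S(x)}(\omega)$.

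### 2.3 Goals and Priors

A subset of a Polish space is *analytic* if it is empty or is a continuous image of $\mathcal N=\mathbb N^{\mathbb N}$. Borel sets are analytic, and so are relatively Borel subsets and Borel images of analytic sets [16]. Spaces of probability measures carry the weak topology.

**Definition 3** *A* problem *consists of*

* *an analytic set $\Theta$ of environments;*
* *Borel maps assigning to each $\theta\in\Theta$ a signal sequence $x^\theta\in X^\infty$ and a probability measure $\nu^\theta$ on $\Omega^\infty$;*
* *a Borel set $W\subseteq\Theta\times\mathcal T$, called the* goal.

*A strategy $\mathfrak S$* succeeds *at $\theta$ if $(\theta,\mathfrak S(x^\theta))\in W$, and* fails *at $\theta$ otherwise.*

Individual sequences correspond to point masses $\nu^\theta$. The signals are fixed by $\theta$. For individual sequences this is no restriction, since an adversary gains nothing by adapting to a deterministic strategy.

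A *precision* is a sequence $r=(r_n)$ of positive numbers.

**Definition 4** *A problem is $r$-stable if $(\theta,T)\in W$ implies $(\theta,T')\in W$ whenever there is a $\nu^\theta$-integrable function $C$ such that, $\nu^\theta$-almost surely,*
$$L_n^{T'}(\omega)\le L_n^{T}(\omega)+C(\omega)\,r_n\quad\text{for all }n.$$

This covers goals that hold almost surely, in probability, or in expectation. For example, (1) is $r$-stable for every $r_n=o(n)$.

A *simple prior* is a probability measure on a compact subset of $\Theta$ on which each signal $x_t^\theta$ takes finitely many values. On such a subset the map $\theta\mapsto\mathfrak S(x^\theta)$ is Borel for every strategy $\mathfrak S$.

## 3 The Minimax Property

**Definition 5** *A game has the* minimax property at precision $r$ *if every $r$-stable problem, with any Polish signal space, satisfies one of the following mutually exclusive statements.*

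* **(U)** *Some strategy succeeds at every $\theta\in\Theta$.*
* **(P)** *There is a simple prior $\pi$ such that every strategy fails at $\pi$-almost every $\theta$.*

Thus, to prove that a universal strategy exists, one may assume that the environment is drawn from a known prior. It is then enough to succeed with positive probability.

Put $\varphi_n=\sqrt{n\ln\ln(n+15)}$. We can now state our main theorem.

**Theorem 6** *Consider games satisfying the assumptions of Subsection 2.1.*

*(i) A game has the minimax property at some precision $r_n=o(n)$ if and only if it is convex.*

*(ii) A game has the minimax property at every precision $r_n\to\infty$ if and only if it is mixable.*

*(iii) Every bounded convex game has the minimax property at precision $\varphi$. The binary absolute-loss game does not have it at any precision $r_n=o(\varphi_n)$.*

The negative statements are proved in Section 4 and Appendix A. The positive statements are proved together in Section 5, with two estimates postponed to Appendices B and C.

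**Remark 7** Suppose a strategy is chosen at random, so that its output on each history is a random variable. If it succeeds with positive probability at every $\theta$, then Fubini's theorem rules out (P). In the positive cases of Theorem 6, a deterministic strategy then succeeds everywhere.

## 4 ‘Only If’ Part

Suppose the game is not convex. Take $b_1,b_2\in S\cap\mathbb R^\Omega$ and a convex combination $c$ of them that lies outside $S$. As $S$ is closed, $c+\delta\notin S$ for some $\delta>0$.

Let $\Theta=\Omega^\infty$, with point masses and no signals. Let $L^i_n$ be the loss of the constant plan $b_i$, and consider the goal
$$\limsup_n\frac{L_n-\min(L_n^1,L_n^2)}{n}\le0 .$$
It is $r$-stable for every $r_n=o(n)$.

Every $s\in S$ has an outcome $\omega$ with $s(\omega)>c(\omega)+\delta$. Choosing such outcomes, as in [1, Theorem 9], forces $L_n\ge\min(L_n^1,L_n^2)+\delta n$. Hence (U) is false.

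Given a prior, output on each trial whichever of $b_1,b_2$ has the smaller conditional expected loss. By the strong law for bounded martingale differences, this strategy succeeds almost surely. Hence (P) is false too, which proves the ‘only if’ part of (i).

For the absolute-loss game we have $S=\{s\ge0:s(0)+s(1)\ge1\}$. Take the same environments and the goal
$$\liminf_n\frac{L_n-n/2}{\varphi_n}<0 .$$
It is $r$-stable whenever $r_n=o(\varphi_n)$. Any strategy can be made to lose at least $1/2$ on every trial, so (U) is false. Predicting by fair coin tosses succeeds almost surely on every sequence, by the law of the iterated logarithm. By Remark 7, (P) is false. This proves the negative part of (iii).

The ‘only if’ part of (ii) is proved in Appendix A.

## 5 ‘If’ Part

### 5.1 Truncation

We choose bounds $1\le\ell_1\le\ell_2\le\ldots$ and errors $\varepsilon_t\ge0$ such that every $s\in S$ has some $s^*\le s+\varepsilon_t$ in the compact convex set
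$$S_t=S\cap[0,\ell_t]^\Omega .$$
We also fix the precision $r$ and a sequence $\rho$ that measures the cost of merging. There are three cases.

* **(a) Convex game.** Put $\ell_t=\max(1,\Lambda_1)\,t^{1/4}$. By Lemma 1 we can take $\varepsilon_t\to0$. Put $\rho_n=\ell_n\sqrt n$ and $r_n=\ell_n\varphi_n+\sum_{t\le n}\varepsilon_t$. Then $r_n=o(n)$.
* **(b) Bounded convex game.** Put $\ell_t=\max(1,\sup\lambda)$, $\varepsilon_t=0$, $\rho_n=\ell_n\sqrt n$ and $r_n=\varphi_n$.
* **(c) Game mixable with parameter $\eta$.** Put $\varepsilon_t=2^{-t}$ and choose $\ell_t$ by Lemma 1. Put $\rho_n=1/\eta$ and let $r_n\to\infty$ be arbitrary.

In every case
$$r_n/\rho_n\to\infty,\qquad r_*:=\inf_nr_n>0,\qquad\sum_{t\le n}\varepsilon_t=O(r_n).\tag{2}$$

Let $\mathcal K\subseteq\mathcal T$ be the compact set of plans whose outputs on trial $t$ lie in $S_t$. A strategy with values in $\mathcal K$ is *truncated*. Any strategy can be replaced by a truncated one at an extra loss of at most $\sum_{t\le n}\varepsilon_t$.

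The next lemma is the guarantee of the Weak Aggregating Algorithm [1] with a growing bound on the losses. In case (c) it is the guarantee of the Aggregating Algorithm [2]. Appendix B contains a proof.

**Lemma 8** *Let $\mathfrak E_1,\mathfrak E_2,\ldots$ be truncated strategies with positive weights $q_j$ summing to $1$. There is a truncated strategy $\mathfrak S$ such that*
$$L_n^{\mathfrak S}\le L_n^{\mathfrak E_j}+\rho_n\Bigl(\ln\frac1{q_j}+\frac14\Bigr)$$
*for all $j,n,x,\omega$. On any trial on which all $\mathfrak E_j$ give the same output, $\mathfrak S$ gives that output.*

For $q_j=2^{-j}$ the additive term is at most $j\rho_n$.

### 5.2 Merging with a Common Additive Term

For $T,T'\in\mathcal K$ and $\alpha\ge0$, write $T\preceq_\alpha T'$ if
$$L_n^T(\omega)\le L_n^{T'}(\omega)+\alpha r_n\quad\text{for all }n\text{ and }\omega.$$
This relation is closed in $\mathcal K^2$, and $T\preceq_\alpha T'\preceq_\beta T''$ implies $T\preceq_{\alpha+\beta}T''$. Put
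$$d_m(T,T')=\sum_{t\le m}\ \max_{u\in\Omega^{t-1}}\|T_t(u)-T'_t(u)\|_\infty .$$

The additive term in Lemma 8 grows with $j$. We remove this dependence by passing to a subsequence, which is selected on-line.

**Lemma 9** *Let $\mathfrak S_1,\mathfrak S_2,\ldots$ be truncated strategies and let $\beta>0$. There is a truncated strategy $\mathfrak S$ such that, for every $x\in X^\infty$, we have $\mathfrak S(x)\preceq_\beta\mathfrak S_k(x)$ for infinitely many $k$.*

**PROOF.** Fix a non-principal ultrafilter on $\mathbb N$, and let $\mathfrak E_1(x)$ be the limit of $\mathfrak S_k(x)$ along it in the compact space $\mathcal K$. The limit is coordinatewise, so $\mathfrak E_1$ is a truncated strategy.

By (2), there are $n_2<n_3<\ldots$ such that $j\rho_n\le\beta r_n/2$ for all $n>n_j$. For $j\ge2$, let $k_j(x)$ be the least $k\ge j$ with
$$d_{n_j}\bigl(\mathfrak S_k(x),\mathfrak E_1(x)\bigr)\le\beta r_*/2 .$$
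Such a $k$ exists, and $k_j(x)$ depends only on the first $n_j$ signals.

Let $\mathfrak E_j$ follow $\mathfrak E_1$ on the first $n_j$ trials and $\mathfrak S_{k_j(x)}$ afterwards. This is a truncated strategy, and
$$\mathfrak E_j(x)\preceq_{\beta/2}\mathfrak S_{k_j(x)}(x).$$

Merge $\mathfrak E_1,\mathfrak E_2,\ldots$ by Lemma 8 with weights $2^{-j}$, and call the result $\mathfrak S$. For $j\ge2$, the difference $L^{\mathfrak S}_n-L_n^{\mathfrak E_j}$ is bounded as follows.

* If $n\le n_2$, it is zero, because all the merged strategies agree.
* If $n_2<n\le n_j$, it equals $L^{\mathfrak S}_n-L_n^{\mathfrak E_1}$, which is at most $\rho_n\le\beta r_n/2$.
* If $n>n_j$, it is at most $j\rho_n\le\beta r_n/2$.

Thus $\mathfrak S(x)\preceq_{\beta/2}\mathfrak E_j(x)$, and so $\mathfrak S(x)\preceq_\beta\mathfrak S_{k_j(x)}(x)$. Since $k_j(x)\ge j$, the lemma follows. □

### 5.3 Reduction to a Compact Set

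Take an $r$-stable problem for which (U) is false. The set of failures
$$\{(\theta,T,x^\theta,\nu^\theta):\ \theta\in\Theta,\ T\in\mathcal K,\ (\theta,T)\notin W\}$$
is analytic and nonempty. It is therefore the image of a continuous map
$$\mathcal N\ni w\mapsto(\theta_w,T_w,x_w,\nu_w).$$

Call a set $A\subseteq\mathcal N$ *$\alpha$-blocking* if, for every truncated strategy $\mathfrak S$, there is $w\in A$ with $T_w\preceq_\alpha\mathfrak S(x_w)$. By stability, $\mathfrak S$ then fails at $\theta_w$. Since every strategy fails somewhere, $\mathcal N$ is $0$-blocking.

The next two lemmas shrink a blocking set at an arbitrarily small cost.

**Lemma 10** *Let $A$ be $\alpha$-blocking, let $i\ge1$, and let $\beta>0$. For some $k$, the set $\{w\in A:w_i\le k\}$ is $(\alpha+\beta)$-blocking.*

**PROOF.** Otherwise, for every $k$ there is a truncated $\mathfrak S_k$ such that no $w\in A$ with $w_i\le k$ satisfies $T_w\preceq_{\alpha+\beta}\mathfrak S_k(x_w)$. Take $\mathfrak S$ from Lemma 9. There is $w\in A$ with $T_w\preceq_\alpha\mathfrak S(x_w)$, and there is $k\ge w_i$ with $\mathfrak S(x_w)\preceq_\beta\mathfrak S_k(x_w)$. Together these contradict the choice of $\mathfrak S_k$. □

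**Lemma 11** *Let $A$ be $\alpha$-blocking, and suppose that the first $i-1$ signals of $x_w$ take finitely many values for $w\in A$. Let $\beta>0$. For some finite $Y\subseteq X$, the set $A_Y=\{w\in A:(x_w)_i\in Y\}$ is $(\alpha+\beta)$-blocking.*

**PROOF.** Suppose not. For each finite $Y$, choose a truncated $\mathfrak S_Y$ showing that $A_Y$ is not $(\alpha+\beta)$-blocking.

Only finitely many histories are relevant to the first $i-1$ trials, and the outputs lie in compact sets. We can therefore divide the truncated strategies into finitely many classes so that any two strategies $\mathfrak S,\mathfrak S'$ in one class satisfy
$$d_{i-1}\bigl(\mathfrak S(x_w),\mathfrak S'(x_w)\bigr)\le\beta r_*\quad\text{for all }w\in A.$$

For a class $c$, let $U_c$ be the union of those $Y$ for which $\mathfrak S_Y\in c$. Some $U_c$ equals $X$. Indeed, otherwise pick $y_c\notin U_c$ for every $c$, and let $Y$ be the set of these points. The class $c$ containing $\mathfrak S_Y$ would then have $y_c\in U_c$.

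Fix a class $c$ with $U_c=X$. For every $y\in X$, choose $Y(y)\ni y$ with $\mathfrak S_{Y(y)}\in c$. Let $\mathfrak S$ follow a fixed member of $c$ before trial $i$, and follow $\mathfrak S_{Y(x_i)}$ from trial $i$ onwards.

Take $w\in A$ with $T_w\preceq_\alpha\mathfrak S(x_w)$, and put $Y=Y((x_w)_i)$. Then $w\in A_Y$ and $\mathfrak S(x_w)\preceq_\beta\mathfrak S_Y(x_w)$. This contradicts the choice of $\mathfrak S_Y$. □

**Lemma 12** *There are a compact $1$-blocking set $K\subseteq\mathcal N$ and finite sets $Y_t\subseteq X$ such that $(x_w)_t\in Y_t$ for all $w\in K$ and all $t$.*

**PROOF.** For $i=1,2,\ldots$ apply Lemma 10 and then Lemma 11, each with $\beta=2^{-i-1}$. The costs sum to $1$. We obtain numbers $k_i$ and finite sets $Y_i$ such that each closed set
$$A_i=\{w:\ w_t\le k_t\text{ and }(x_w)_t\in Y_t\text{ for all }t\le i\}$$
is $1$-blocking. The intersection $K=\bigcap_iA_i$ is compact.

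Let $\mathfrak S$ be truncated, and choose $w^{(i)}\in A_i$ with $T_{w^{(i)}}\preceq_1\mathfrak S(x_{w^{(i)}})$. Each coordinate of $w^{(i)}$ is eventually bounded, so a subsequence converges to some $w\in K$.

Along this subsequence, the $t$-th signal converges and eventually lies in the finite set $Y_t$. It therefore eventually equals $(x_w)_t$. As $\mathfrak S(x)_t$ depends only on $x^t$, we get $\mathfrak S(x_{w^{(i)}})\to\mathfrak S(x_w)$. Also $T_{w^{(i)}}\to T_w$. Since $\preceq_1$ is closed, $T_w\preceq_1\mathfrak S(x_w)$. □

### 5.4 A Least Favourable Prior

Let $\mu$ be a probability measure on $\prod_t(Y_t\times\Omega)$. Let $\tilde\mu$ be the average of $\mu$ and the uniform product measure. We define a regularised Bayes strategy $\mathfrak B_\mu$.

Given $x^t\in Y_1\times\dots\times Y_t$ and $\omega^{t-1}$, let $p$ be the conditional distribution of $\omega_t$ under $\tilde\mu$. The strategy outputs the unique minimiser over $s\in S_t$ of
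$$\langle p,s\rangle+\delta_t\|s\|_2^2,\qquad\delta_t=\frac{2^{-t}}{|\Omega|\,\ell_t^2}.\tag{3}$$
On other signal histories it outputs a fixed element of $S_t$.

All cylinders have positive $\tilde\mu$-measure, so $p$ is continuous in $\mu$. The minimiser is the Euclidean projection of $-p/(2\delta_t)$ onto $S_t$. Hence $(\mu,x)\mapsto\mathfrak B_\mu(x)$ is continuous for $x\in\prod_tY_t$.

Under $\mu$, no strategy is much better than $\mathfrak B_\mu$. The martingale argument is given in Appendix C.

**Lemma 13** *For every strategy $\mathfrak S$ there is a $\mu$-integrable function $C(x,\omega)\ge0$ such that, $\mu$-almost surely, $L_n^{\mathfrak B_\mu}\le L_n^{\mathfrak S}+Cr_n$ for all $n$.*

**PROOF of the positive statements of Theorem 6.** Let $\mathcal P(K)$ be the compact convex set of probability measures on $K$. For $\kappa\in\mathcal P(K)$, let $\mu_\kappa$ be the law of $(x_w,\omega)$ when $w\sim\kappa$ and then $\omega\sim\nu_w$. The map $\kappa\mapsto\mu_\kappa$ is continuous. Consequently
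$$G=\{(\kappa,w)\in\mathcal P(K)\times K:\ T_w\preceq_1\mathfrak B_{\mu_\kappa}(x_w)\}$$
is closed. By Lemma 12, all its sections $G_\kappa$ are nonempty.

The correspondence $\kappa\mapsto\mathcal P(G_\kappa)$ has nonempty compact convex values. Its graph is closed. To see this, suppose $\kappa_i\to\kappa$ and $\kappa_i'\to\kappa'$ with $\kappa'_i(G_{\kappa_i})=1$. Every neighbourhood of a point in the support of $\kappa'$ meets $G_{\kappa_i}$ for all large $i$. As $G$ is closed, that point lies in $G_\kappa$.

By the Kakutani–Fan–Glicksberg theorem [18], such a correspondence on a compact convex subset of a locally convex Hausdorff space has a fixed point. So there is $\kappa$ with $\kappa(G_\kappa)=1$.

Put $\mu=\mu_\kappa$, and let $\pi$ be the image of $\kappa$ under $w\mapsto\theta_w$. It is a simple prior on the compact set $\{\theta_w:w\in G_\kappa\}$. By stability, $\mathfrak B_\mu$ fails at every point of this set.

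Now let $\mathfrak S$ be any strategy. By Lemma 13 and Fubini's theorem, for $\pi$-almost every $\theta$ the function $C(x^\theta,\cdot)$ is $\nu^\theta$-integrable, and the inequality of that lemma holds $\nu^\theta$-almost surely. If $\mathfrak S$ succeeded at such a $\theta$, then $\mathfrak B_\mu$ would succeed there by stability. Therefore $\mathfrak S$ fails at $\pi$-almost every $\theta$, and (P) holds. □

## 6 Applications

### 6.1 Uncountable Pools of Experts

Suppose that every $\nu^\theta$ is a point mass at a sequence $\omega^\theta$. Let $a_n(\theta)\in[0,+\infty]$ be Borel functions, which we call benchmarks. The best achievable asymptotic regret is
$$v=\inf_{\mathfrak S}\ \sup_{\theta\in\Theta}\ \limsup_n\frac{L_n^{\mathfrak S}-a_n(\theta)}n ,$$
where the difference is $-\infty$ if $a_n(\theta)=+\infty$.

The *generalised entropy* of a distribution $p$ on $\Omega$ is $H(p)=\inf\{\langle p,s\rangle:s\in S\cap\mathbb R^\Omega\}$. Under a simple prior $\pi$, let $p_t$ be the conditional distribution of $\omega_t$ given $x^t$ and $\omega^{t-1}$. Put $H_n^\pi=\sum_{t\le n}H(p_t)$.

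**Corollary 14** *In a convex game, with $\Theta$ analytic and the data and benchmarks Borel, the infimum defining $v$ is attained, and*
$$v=\sup_{\pi}\ \operatorname*{ess\,sup}_{\theta\sim\pi}\ \limsup_n\frac{H^\pi_n-a_n(\theta)}n ,\tag{4}$$
*where $\pi$ ranges over simple priors. The essential supremum may be replaced by the essential infimum. The same statements hold with $\liminf$ in place of $\limsup$ on both sides.*

**PROOF.** Use the truncation of case (a). Truncating a minimising sequence of strategies and merging it by Lemma 8 gives a strategy that attains $v$.

Fix $\pi$. Since $\ell_t=O(t^{1/4})$, the martingale strong law shows that a truncated strategy with outputs $s_t$ has loss $\sum_{t\le n}\langle p_t,s_t\rangle+o(n)$ almost surely. Moreover,
$$H(p)\le\min_{s\in S_t}\langle p,s\rangle\le H(p)+\varepsilon_t .$$
Hence every strategy has $L_n\ge H_n^\pi-o(n)$ almost surely, and some strategy has $L_n=H_n^\pi+o(n)$ almost surely.

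Applying the first fact to an optimal strategy shows that the right-hand side of (4) is at most $v$.

Conversely, let $c<v$ be real. The goal $\limsup_n(L_n-a_n)/n\le c$ is Borel and $r$-stable, and (U) is false for it. Theorem 6 gives a prior satisfying (P). Applying the second fact to this prior gives $\limsup_n(H_n^\pi-a_n)/n>c$ almost surely.

The proof for $\liminf$ is identical. □

A *Borel pool* is a family of strategies $\mathfrak E_e$, indexed by an analytic set, such that $(e,x)\mapsto\mathfrak E_e(x)$ is Borel. Take $\theta=(e,x,\omega)$ and $a_n=L_n^{\mathfrak E_e}$. Corollary 14 then answers the question from the introduction.

> In a convex game, (1) is achievable for a Borel pool if and only if, under every simple prior on triples $(e,x,\omega)$, we have $L_n^{\mathfrak E_e}\ge H_n^\pi-o(n)$ almost surely.

Theorem 6 also applies to rates. Suppose the game is mixable and $f(n)\to\infty$, or the game is bounded and convex and $f(n)\ge\varphi_n$. Then either one strategy has regret at most $O(f(n))$ on every triple, or there is a prior under which every strategy violates this bound almost surely. The implied constant may depend on the triple.

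With $a_n=0$ and no signals, $v$ and its $\liminf$ version are the non-uniform asymptotic complexities of a set of infinite sequences studied in [19]. Formula (4) is then a variational principle for these complexities, valid for every analytic set and every convex game.

### 6.2 Universal Coding

In the logarithmic game, predictions are distributions on $\Omega$ and $\lambda(\omega,\gamma)=-\ln\gamma(\omega)$. This game is mixable. Every probability measure $Q$ on $\Omega^\infty$ gives a plan with loss $-\ln Q(\omega^n)$, and every plan loses at least as much as one of this form.

Let $f(n)\to\infty$ be positive. We say that $Q$ *codes* a source $\nu$ if a chosen one of the following four conditions holds:

* $\ln\bigl(\nu(\omega^n)/Q(\omega^n)\bigr)$ is at most $O(f(n))$, or at most $o(f(n))$, $\nu$-almost surely;
* the $\nu$-expectation of this quantity is $O(f(n))$, or is $o(f(n))$.

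The last condition with $f(n)=n$ is Davisson's weak universality [4].

**Corollary 15** *Let $\mathcal C$ be an analytic set of probability measures on $\Omega^\infty$. Some $Q$ codes every $\nu\in\mathcal C$ if and only if, for every prior $\pi$ on $\mathcal C$, the mixture $Q_\pi=\int\nu\,d\pi(\nu)$ codes $\pi$-almost every $\nu$.*

**PROOF.** Each of the four goals is Borel and $\sqrt f$-stable. The condition on mixtures rules out (P), so Theorem 6(ii) gives (U).

Conversely, suppose $Q$ codes every source in $\mathcal C$. The ratio $Q(\omega^n)/Q_\pi(\omega^n)$ is a nonnegative $Q_\pi$-supermartingale starting at $1$. Hence $C=\sup_{n\ge0}\ln\bigl(Q(\omega^n)/Q_\pi(\omega^n)\bigr)$ satisfies $Q_\pi(C>u)\le e^{-u}$. It follows that $C$ is $\nu$-integrable for $\pi$-almost every $\nu$, and stability applies. □

In particular, an analytic class has a code with redundancy $o(n)$ almost surely for each of its members exactly when, under every prior, the information density between the source and the first $n$ letters is $o(n)$ almost surely. No stationarity is assumed.

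### 6.3 Dimension of a Family of Measures

Let $\Omega=\{0,1\}$, and let $\dim$ denote either Hausdorff or packing dimension. For a measure $\mu$, let $\dim\mu$ be the least dimension of a Borel set of full measure.

**Corollary 16** *For every nonempty analytic set $\mathcal C$ of probability measures on $\{0,1\}^\infty$,*
$$\min\{\dim A:\ A\text{ is Borel and }\nu(A)=1\text{ for all }\nu\in\mathcal C\}=\sup_\pi\dim Q_\pi ,$$
*where $\pi$ ranges over priors on $\mathcal C$.*

**PROOF.** By [12], the Hausdorff dimension of a nonempty set $A$ is
$$\inf_Q\ \sup_{\omega\in A}\ \liminf_n\frac{-\log_2Q(\omega^n)}n .$$
The infimum is attained by mixing a minimising sequence. By [13], the same formula with $\limsup$ gives packing dimension, so it suffices to treat one case.

A set that carries every $\nu\in\mathcal C$ carries every $Q_\pi$. This gives the inequality ‘$\ge$’.

Let $d$ be the right-hand side. Consider the goal that $\liminf_n-\frac1n\log_2Q(\omega^n)\le d$ holds $\nu$-almost surely. Every $Q_\pi$ is carried by a set of dimension at most $d$, so (P) is false. Thus one $Q$ achieves the goal for all $\nu\in\mathcal C$. The set on which its lower limit is at most $d$ is the required $A$. □

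## 7 Definability and Constructivity Issues

Some definability assumption is necessary. Let $\Theta\subseteq\{0,1\}^\infty$ be a Bernstein set, so that $\Theta$ is not meagre and all its compact subsets are countable. Consider the absolute-loss game with the goal $L_n=o(n)$. Lemma 8 achieves this goal on any countable set, so (P) is false. On the other hand, each strategy succeeds only on a meagre set, because every string has arbitrarily long extensions on which the average loss exceeds $1/4$. So (U) is false as well.

The proof of Theorem 6 is not constructive. It gives no algorithm for the universal strategy. When $X$ is uncountable, it also does not show that the strategy is measurable in the signals.

Lemma 9 needs $r_n\to\infty$ even for mixable games. We leave open whether mixable games have the minimax property at constant precision.

## Appendix A. Non-mixable Games

Suppose the game is not mixable. Let $D$ be a countable dense subset of $S\cap\mathbb R^\Omega$, and let $X=D^2$ with the discrete topology. We read a signal as the advice of two experts.

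We claim that for every $R$ there are a finite set $Y\subseteq X$ and a number $m$ such that every strategy can be forced, using signals from $Y$, to have regret greater than $R$ at some time $n\le m$.

Suppose not. The strategies form a compact space, being a product of copies of $S$. The conditions “the regret on this finite history is at most $R$” are closed and have the finite intersection property. So one strategy satisfies them all. By Lemma 1, arbitrary advice $s\in S$ on trial $t$ can be replaced by some $s'\in D$ with $s'\le s+2^{-t}$. This gives regret at most $R+1$ against two arbitrary experts, contrary to Proposition 2.

We now divide time into consecutive blocks. Block $k$ has length $m_k$ and uses signals from $Y_k$, where $m_k$ and $Y_k$ are supplied by the claim for
$$R_k=k(U_k+k).$$
Here $U_k$ is the sum, over $j<k$, of $m_j$ times the largest loss occurring in $Y_j$. Put $r_n=k$ for $n$ in block $k$, so that $r_n\to\infty$.

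An environment consists of such a signal sequence, an individual outcome sequence, and a time $n_k$ in each block $k$. These environments form a compact space. Let $b_k$ be the smaller of the two experts' losses from the start of block $k$ to time $n_k$. The goal is
$$\liminf_k\frac{L_{n_k}-b_k}{R_k}\le0 .$$
It is Borel, and it is $r$-stable because $k/R_k\to0$.

Applying the claim block by block, we can force any strategy to have $L_{n_k}>b_k+R_k$ for all $k$. So (U) is false.

Now follow, in each block, an expert chosen by an independent fair coin. In any fixed environment, this almost surely picks a better expert in infinitely many blocks. In those blocks $L_{n_k}-b_k\le U_k\le R_k/k$, so the goal is achieved. By Remark 7, (P) is false. □

## Appendix B. Proof of Lemma 8

Let $s_t^j$ and $L_t^j$ be the output and the cumulative loss of $\mathfrak E_j$. Put
$$\Phi_t(\zeta)=-\frac1\zeta\ln\sum_jq_je^{-\zeta L_t^j},\qquad\zeta>0.$$
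Then $\Phi_0=0$ and $\Phi_t(\zeta)\le L_t^j+\zeta^{-1}\ln(1/q_j)$. By the power mean inequality, $\Phi_t$ is nonincreasing in $\zeta$.

Let $\eta_t=1/\rho_t$, which is nonincreasing in $t$. Let $p_t^j$ be the probability weights proportional to $q_j\exp(-\eta_tL^j_{t-1})$.

In cases (a) and (b), output $s_t=\sum_jp_t^js_t^j$. This vector lies in the compact convex set $S_t$. Hoeffding's lemma [20] gives
$$s_t(\omega_t)\le\Phi_t(\eta_t)-\Phi_{t-1}(\eta_t)+\frac{\eta_t\ell_t^2}8 .$$
For $t\ge2$ we have $\Phi_{t-1}(\eta_t)\ge\Phi_{t-1}(\eta_{t-1})$. Summing over $t$ yields
$$L_n^{\mathfrak S}\le\Phi_n(\eta_n)+\sum_{t\le n}\frac{\ell_t}{8\sqrt t}\le L_n^j+\rho_n\ln\frac1{q_j}+\frac{\rho_n}4 .$$

In case (c), output $s_t=-\eta^{-1}\ln\sum_jp_t^j\exp(-\eta s_t^j)$. This vector lies in $S$ by mixability and compactness, and its coordinates lie in $[0,\ell_t]$. Its loss is exactly $\Phi_t(\eta)-\Phi_{t-1}(\eta)$, so $L_n^{\mathfrak S}=\Phi_n(\eta)$.

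Both rules return the common output when all $s_t^j$ agree. □

## Appendix C. Proof of Lemma 13

By (2), we may assume that $\mathfrak S$ is truncated. Since $\mu\le2\tilde\mu$, it is enough to work under $\tilde\mu$.

On trial $t$, let $b$ and $s$ be the outputs of $\mathfrak B_\mu$ and $\mathfrak S$, and put $D_t=b(\omega_t)-s(\omega_t)$. Let $\mathbf E_t$ denote expectation conditional on $x^t$ and $\omega^{t-1}$.

*Cases (a) and (b).* We have $|D_t|\le\ell_t$, and (3) gives $\mathbf E_tD_t\le2^{-t}$. Therefore $\sum_{t\le n}D_t\le M_n+1$, where $M_n=\sum_{t\le n}(D_t-\mathbf E_tD_t)$ is a martingale.

For $k\ge0$, put $z_k=\ell_{2^k}\sqrt{2^k\ln(k+2)}$. The maximal form of Hoeffding's martingale inequality [20] gives
$$\tilde\mu\Bigl(\max_{n\le2^k}M_n>uz_k\Bigr)\le(k+2)^{-u^2/2}.$$
For $u\ge2$, the sum of these bounds over $k$ is at most $2^{2-u^2/2}$. Hence
$$U=\sup_k\ \max_{n\le2^k}\frac{\max(M_n,0)}{z_k}$$
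is integrable. If $k$ is the least integer with $n\le2^k$, then $z_k\le c\,r_n$ for a constant $c$ independent of $n$. We can thus take $C=cU+1/r_*$.

*Case (c).* For $\alpha\in[0,1]$, the vector
$$s_\alpha=-\frac1\eta\ln\bigl((1-\alpha)e^{-\eta b}+\alpha e^{-\eta s}\bigr)$$
lies in $S_t$. We have $s_0=b$, and the derivative of $s_\alpha$ at $0$ is $(1-e^{\eta(b-s)})/\eta$. Since $b$ minimises (3),
$$\bigl\langle p+2\delta_tb,\ 1-e^{\eta(b-s)}\bigr\rangle\ge0 .$$
As $b\ge0$, this implies
$$\mathbf E_te^{\eta D_t}\le1+2\delta_t\|b\|_1\le1+2^{1-t}.$$

Consequently $\prod_{t\le n}e^{\eta D_t}/(1+2^{1-t})$ is a nonnegative supermartingale starting at $1$. The product of all the denominators is at most $e^2$. The maximal inequality for nonnegative supermartingales now gives
$$\tilde\mu\Bigl(\sup_{n\ge0}\sum_{t\le n}D_t>u\Bigr)\le e^{2-\eta u}.$$
So the supremum is integrable, and dividing it by $r_*$ gives $C$. □
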